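# PROPER LEARNING OF SINGLE-LAYER ReLU NETWORKS IN TOTAL VARIATION IS NP-HARD WITH ANY CONSTANT FRACTION OF OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study samples that come from a single-layer neural network (NN) with Gaussian input and ReLU activation with probability $p$, and from an arbitrary distribution otherwise. The task is proper learning: to return a single-layer ReLU NN whose output distribution is close to the clean one in total variation (TV). For every fixed $p<1$ and $\epsilon>0$, we prove that no polynomial-time algorithm achieves TV error $1-\epsilon$ unless NP = RP. This holds when the true NN has zero bias and a square weight matrix with condition number at most $d^\gamma$, where $d$ is the dimension and $\gamma>0$ is any constant. The returned NN may have any bias and any input dimension. On the same class, polynomial time suffices without outliers, and polynomially many samples give error $O(1-p)$ if time is unrestricted. The proof uses the ReLUs to hide the solution of an NP-hard problem, so that the contaminated samples can be generated without knowing that solution.

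## 1 INTRODUCTION

A generative model is useful to the extent that its samples resemble the data it is meant to describe. The simplest neural model of this kind applies one ReLU layer to a Gaussian vector. Bulusu et al. (2022) posed the problem of learning its output distribution when a constant fraction of the samples are outliers and the bias is non-negative. They bound the error in the parameters relative to the Frobenius norm of the weights. We ask whether their guarantee can be strengthened to a TV bound for the fitted NN, and show that no nontrivial constant bound is attainable in polynomial time unless NP = RP.

We first recall what is known without outliers. Wu et al. (2019) turn parameter estimates into a TV guarantee in time polynomial in the dimension and the condition number. Jalal et al. (2023) give TV guarantees for conditional single-layer models. Chen et al. (2022) prove a statistical query lower bound, but for NNs with a hidden layer.

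The question also belongs to robust statistics. Without the ReLU the model is a Gaussian, which can be learned in polynomial time to TV error $\tilde O(1-p)$ regardless of its condition number (Diakonikolas et al., 2016). The statistical query bound of Diakonikolas et al. (2017) for that task concerns a logarithmic factor and an adversary that may delete samples. Further computational gaps arise when data are missing not at random (Verchand et al., 2026; Diakonikolas et al., 2026). The closest worst-case results allow more freedom in the clean data. Hardt & Moitra (2013) prove hardness of subspace recovery with arbitrary inliers, assuming hardness of small set expansion. Fotakis et al. (2021) prove NP-hardness for a Gaussian observed through an arbitrary non-convex partition. In our setting the observation map is the fixed coordinatewise ReLU, and the adversary only adds samples.

Our contributions are as follows.

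- *Construction (Sections 2 and 3):* We encode a satisfying assignment of a formula in a zero-bias NN. We then give a sampler that imitates a contaminated version of this NN using only the formula.
- *Lower bound (Section 4):* For any constant outlier fraction, we show that proper learning to TV error $1-\epsilon$ is NP-hard under randomized reductions. Under the randomized exponential time hypothesis (ETH), it needs time $\exp(d^{\Omega(1)})$.

Thus the ReLU and the outliers, each of which can be handled efficiently alone, together make proper learning intractable. Proofs are in Appendix A.

## 2 LEARNING THE OUTPUT DISTRIBUTION FROM CORRUPTED SAMPLES

For $\mathbf W\in\mathbb R^{d\times k}$ and $\mathbf b\in\mathbb R^d$, let $\mathcal D(\mathbf W,\mathbf b)$ be the law of $\mathrm{ReLU}(\mathbf{Wz}+\mathbf b)$ with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_k)$. In the model of Huber (1964), we observe independent samples from
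$$\mathcal D_p(\mathbf W,\mathbf b)=p\,\mathcal D(\mathbf W,\mathbf b)+(1-p)\,\mathcal G,$$
where $\mathcal G$ is arbitrary. We take $\mathbf b=\mathbf 0$ and $\mathbf W$ in
$$\mathcal W_{d,\gamma}=\{\mathbf W\in\mathbb R^{d\times d}:\ \mathbf I\preceq\mathbf{WW}^{\mathsf T}\preceq d^\gamma\mathbf I\}.$$

**Definition 2.1** (Weak proper learner). *A $(p,\epsilon,\gamma)$-learner is a randomized algorithm that receives samples from $\mathcal D_p(\mathbf W,\mathbf 0)$ and returns $(\hat{\mathbf W},\hat{\mathbf b})$ or $(\hat{\mathbf W}\hat{\mathbf W}^{\mathsf T},\hat{\mathbf b})$. For every $d$, every $\mathbf W\in\mathcal W_{d,\gamma}$ and every $\mathcal G$, with probability at least $2/3$,*
$$\mathrm{TV}\big(\mathcal D(\hat{\mathbf W},\hat{\mathbf b}),\mathcal D(\mathbf W,\mathbf 0)\big)\le1-\epsilon.$$

The learner reads samples to a precision of its choice and returns rational numbers. It may use any number of columns, any rank and any bias.

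The task is statistically easy. For fixed $\gamma$, the covariances of $\mathcal W_{d,\gamma}$ have a Frobenius $\rho$-net of size $\exp(O(d^2\log(d/\rho)))$. By Pinsker's inequality, this gives an $O(\rho)$-net in TV. The minimum distance estimator over the net (Devroye & Lugosi, 2001, Chapter 6) attains error $4(1-p)+O(\rho)$ from $O(d^2\rho^{-2}\log(d/\rho))$ samples.

A hardness proof faces two obstacles. First, the adversary cannot remove anything. The reduction must therefore reproduce even those clean samples that carry information about a solution it does not know. Second, with zero bias every neuron fires half of the time, so nothing can be hidden in a neuron that rarely fires. The next section deals with both.

## 3 CONSTRUCTION OF A HARD SINGLE-LAYER NN

The construction has three steps. We turn a formula into linear forms, design gates that occasionally reveal the value of a form, and place the solution behind these gates.

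*Linear forms:* The first step adapts the reduction of Arora et al. (1997) from Label Cover to linear equations.

**Lemma 3.1.** *Fix $R\ge2$. A 3-CNF formula can be mapped in polynomial time to linear forms in a real vector $s=(s_0,s_1,\dots)$, with coefficients in $\{0,\pm1\}$. They consist of a list of hard forms, and of soft forms $f_{w,j}$ indexed by a group $w\in[m]$ and by $j\in[R]$. They have the following properties.*

1. *If the formula is satisfiable, there is a 0/1 vector $s^*$ with $s^*_0=1$ at which all hard forms vanish. In each group $w$, one form $f_{w,j(w)}$ equals 1 at $s^*$ and the others vanish.*
2. *Call $s$ a near-solution if $s_0=1$ and $|f(s)|\le1/N$ for all hard forms and at least a quarter of the soft forms. If the formula is unsatisfiable and $N\ge N_0(R)$, there is no near-solution.*

We also use the form $f_0(s)=s_0$, which is neither hard nor soft.

*Gates:* Let $q$ be a large even constant, and set
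$$R=q2^q,\qquad\delta=q^{-3/4},\qquad h=\tfrac12\sqrt{\delta/q}.$$
Fix $\sigma\in\{\pm1\}^q$ with equally many entries of each sign, and let
$$\mathbf C=\mathbf I+\sigma\sigma^{\mathsf T},\qquad\mathbf C'=\mathbf C+\frac\delta q\big(\sigma\sigma^{\mathsf T}-\mathbf{11}^{\mathsf T}\big).\tag{1}$$
For $j\in\{0,\dots,R\}$, the experiment $\Pr_j$ draws independent $t\sim\mathcal N(0,m^2)$ and $\xi_1,\dots,\xi_R\in\mathbb R^q$. Here $\xi_i\sim\mathcal N(0,\mathbf C)$ for $i\ne j$, and $\xi_j\sim\mathcal N(0,\mathbf C')$ if $j\ge1$. The *gates* are the entries of the vectors $\alpha_i=t\sigma+\xi_i$.

A gate is *closed* if it is at most $-h$, and *open* if it is at least $1/q$. The *flag* $\varphi$ equals $j$ if $j\ge1$ and no entry of $\alpha_j$ is closed, and equals 0 otherwise. The *record* is $(\max(\alpha,-h),\varphi)$, with the maximum taken entrywise. Let $\mu_j$ be its law under $\Pr_j$.

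A soft form will be revealed only when none of its $q$ gates is closed. Replacing $\mathbf C$ by $\mathbf C'$ makes this much rarer for the one nonzero form in a group. The replacement is almost invisible, because it leaves the covariance between gates of equal sign in $\sigma$ unchanged, and usually all gates of one sign are closed. The next lemma makes this precise. An inequality between measures means that it holds on every event.

**Lemma 3.2.** *There are an absolute constant $c>0$ and numbers $\eta_q=O(q^{-1/4})$ such that, for all large even $q$ and all $m\ge1$, some distribution $\mu$ on records satisfies the following.*

1. *$\mu_j\le(1+\eta_q/m)\,\mu$ for every $j\in[R]$.*
2. *Let $J\subseteq[R]$ with $|J|\ge R/2$. With $\mu$-probability at least $c/m$, the flag is 0 and some $\alpha_j$ with $j\in J$ has all entries open.*

*For fixed $q$, rejection sampling draws from $\mu$ in a constant expected number of trials.*

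*The NN:* Let $N$ be at least the length of the formula, the dimension of $s$ and the total number of forms. We take $N$ large compared with all fixed constants, and put $M=N^{13}$. A *box* with gate $a$ and content vector $y$ consists of the neurons
$$\mathrm{Box}(a,y)=\Big(\mathrm{ReLU}(M^2a),\ \big(\mathrm{ReLU}(M^2a+My_r+e_r)\big)_r\Big),\tag{2}$$
where the $e_r$ are fresh standard Gaussians. With overwhelming probability, a closed box outputs zeros and an open box reveals $y$ up to small noise.

We split a vector $y$ into $\ell$ shares that sum to $y$ by
$$\mathrm{Share}_\ell(y)_i=y/\ell+N^4(g_i-\bar g),\qquad i\in[\ell].\tag{3}$$
The *masks* $g_i$ are fresh standard Gaussian vectors, and $\bar g$ is their average.

**Algorithm 1:** One copy of the clean NN

**Input:** The forms and the solution $s^*$

1. Draw standard Gaussians $\zeta,a_0,\dots,a_N$. For each $w$, independently draw gates $(\alpha_{w,j})_{j\in[R]}$ from $\Pr_{j(w)}$.
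2. $(v_1,\dots,v_N)\leftarrow\mathrm{Share}_N(\zeta s^*)$.
3. For every form $f$, set $c_f\leftarrow(f(v_1),\dots,f(v_N))$.
4. Form $\mathrm{Box}(a_i,v_i)$ for $i\in[N]$.
5. Form one box with gate $a_0$ containing $c_{f_0}$ and $c_f$ for all hard $f$.
6. For each soft $f=f_{w,j}$, form $q$ boxes with the entries of $\alpha_{w,j}$ as gates and the shares $\mathrm{Share}_q(c_f)$ as contents.

**Output:** All the boxes

**Algorithm 2:** One copy of the imitation

**Input:** The forms

1. Draw standard Gaussians $\zeta,a_0,\dots,a_N$. For each $w$, independently draw a record $(\alpha_w,\varphi_w)$ from $\mu$.
2. $(v_1,\dots,v_N)\leftarrow\mathrm{Share}_N(0)$. Let $i^*$ be the first $i\in[N]$ with $a_i$ closed, or 1 if there is none.
3. For every form $f$, set $c_f\leftarrow(f(v_1),\dots,f(v_N))$. Add $\zeta$ to entry $i^*$ of $c_f$ if $f=f_0$, or if $f=f_{w,\varphi_w}$ with $\varphi_w\ne0$.
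4. Run Steps 4–6 of Algorithm 1, and replace the output of every closed box by zeros.

**Output:** All the boxes

Verifying a shared witness by opening some of its shares is a technique from zero-knowledge proofs (Ishai et al., 2007), including proofs sent over an erasure channel (Garg et al., 2015). Here the ReLUs perform the erasures. The gates in (1) are what make this technique work against an adversary that only adds samples.

Let $P$ and $Q$ be the laws of $K$ independent copies of Algorithms 1 and 2, respectively, where $K$ is a constant. All pre-activations in Algorithm 1 are linear in independent centered Gaussians. Hence $P$ is generated by a zero-bias single-layer NN.

## 4 LOWER BOUND FOR PROPER LEARNING

We establish two properties of the construction and then combine them. The first says that $Q$ is, up to a negligible error, a contamination of $P$.

**Proposition 4.1.** *Suppose that the formula is satisfiable and $K(\eta_q+1/N)\le\log(1/p)$. Then some distribution $\mathcal G$ satisfies*
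$$\mathrm{TV}\big(Q,\ pP+(1-p)\mathcal G\big)\le e^{-\Omega(N)}.$$
*Moreover, $P$ has at most $N^3$ coordinates, and the covariance of its pre-activations has all eigenvalues in $[N^{-3},N^{58}]$.*

The second says that any NN with noticeable overlap with $Q$ contains a near-solution. Given a real vector $Y$ indexed by the neurons, we *decode* a box by subtracting its first coordinate from the others and dividing by $M$. Within one copy, let $V_i(Y)$ be the decoded content of the box with gate $a_i$, and put
$$s(Y)=\sum_{i=1}^NV_i(Y).$$
Call $Y$ *successful* if, in some copy, $|s_0(Y)|\ge1/(2N)$ and $|f(s(Y))|\le2N^{-3}$ for all hard forms and at least a quarter of the soft forms. In that case $s(Y)/s_0(Y)$ is a near-solution, with room to spare for rounding.

**Proposition 4.2.** *There is an absolute constant $c_1>0$ with the following property. Let $Y$ be any Gaussian vector indexed by the neurons, and let $H$ be the law of $\mathrm{ReLU}(Y)$. If $Y$ is successful with probability less than $1/(2N)$, then some event $F$ satisfies*
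$$H(F)+Q(F^c)\le K/N+(1-c_1)^K.$$

The constant $c_1$ does not depend on $q$, whereas $\eta_q\to0$. So each copy detects an incorrect NN with a fixed probability while requiring an arbitrarily small fraction of outliers. This gives the main result.

**Theorem 4.3.** *Fix $p,\epsilon\in(0,1)$ and $\gamma>0$.*

1. *If a $(p,\epsilon,\gamma)$-learner runs in time polynomial in $d$, then NP = RP.*
2. *Under randomized ETH, there is $c'=c'(p,\epsilon,\gamma)>0$ such that no $(p,\epsilon,\gamma)$-learner runs in time $\exp(d^{c'})$.*

The proof also covers learners that return a mixture of a fixed number $r$ of single-layer NNs. Indeed, if the mixture is within TV distance $1-\epsilon$ of the target, one component is within $1-\epsilon/r$, and the reduction can try each component.

Table 1 compares the theorem with the known guarantees.

**Table 1:** TV error of proper learning for $\mathbf W\in\mathcal W_{d,\gamma}$, zero bias and polynomially many samples.

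| ReLU | Outlier fraction | Time | Error |
|---|---|---|---|
| Yes | None | Polynomial | $o(1)$ (Wu et al., 2019) |
| No | Small constant | Polynomial | $\tilde O(1-p)$ (Diakonikolas et al., 2016) |
| Yes | Constant | Unrestricted | $O(1-p)$ (Section 2) |
| Yes | Any positive constant | Polynomial | No constant below 1, unless NP = RP |

Theorem 4.3 does not conflict with the parameter bounds of Bulusu et al. (2022), since a small error relative to $\|\mathbf W\|_F^2$ is compatible with TV distance near 1. It shows that no efficient replacement for their estimator can supply the TV guarantee that Wu et al. (2019) obtain for clean data, unless NP = RP.

## 5 CONCLUSION

We showed that any constant fraction of outliers makes proper TV learning of a single-layer ReLU NN NP-hard, even with zero bias and condition number at most $d^\gamma$. The result is asymptotic and worst-case, and its constants are large. It does not cover condition numbers independent of $d$ or vanishing outlier fractions. It also does not cover learners that may return an arbitrary sampler, since on our instances Algorithm 2 is already a good one.

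## A APPENDIX

### A.1 Proof of Lemma 3.1

We use two published results.

*Label Cover* (Arora et al., 1998; Raz, 1998). For every $\theta>0$ there are finite alphabets $A,B$ and a polynomial-time map from 3-CNF formulas to bipartite multigraphs whose edges $(u,v)$ carry maps $\pi_{uv}:A\to B$. A labeling satisfies an edge if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable one, no labeling satisfies more than a fraction $\theta$.

*Erdős (1945).* If $\ell$ real numbers have absolute value greater than $2/N$, then at most a fraction $2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le(\ell+1)^{-1/2}$ of their subset sums lie in $[-1/N,1/N]$.

Take $\theta=1/(300R)$ and use variables $s_0$, $s_{u,a}$ and $s_{v,b}$. The hard forms are
$$\sum_bs_{v,b}-s_0\quad\text{for each }v,\qquad\sum_{a\in\pi_{uv}^{-1}(b)}s_{u,a}-s_{v,b}\quad\text{for each edge and each }b.$$
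There is one group $w$ for each edge $(u,v)$ and each map $\chi:A\to[R]$, with soft forms $f_{w,j}(s)=\sum_{a:\chi(a)=j}s_{u,a}$. The indicator vector of a satisfying labeling, with $s_0=1$, proves part 1.

For part 2, let $s$ be a near-solution, and define
$$L_u=\{a:|s_{u,a}|>2/N\},\qquad L_v=\{b:|s_{v,b}|>(2|A|+1)/N\}.$$
For large $N$, the hard forms give $\emptyset\ne L_v\subseteq\pi_{uv}(L_u)$ on every edge.

By averaging and symmetry in $j$, at least $1/8$ of the edges satisfy
$$\Pr_\chi\Big(\Big|\sum_{a:\chi(a)=1}s_{u,a}\Big|\le1/N\Big)\ge1/8.\tag{4}$$
Fix such an edge. Condition on $\chi$ outside $L_u$ and on the set $L_u\cap\chi^{-1}(\{1,2\})$, whose size is $\ell\sim\mathrm{Bin}(|L_u|,2/R)$. Each element of this set now enters the sum independently with probability $1/2$. Erdős's bound holds for every translate of the interval, so
$$\frac18\le\mathbb E(\ell+1)^{-1/2}\le\Big(\mathbb E\frac1{\ell+1}\Big)^{1/2}\le\Big(\frac{R}{2(|L_u|+1)}\Big)^{1/2}.$$
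Thus $|L_u|\le32R$. Label each vertex uniformly from its list. Every edge obeying (4) is satisfied with probability at least $1/(32R)$. Some labeling therefore satisfies a fraction at least $1/(256R)>\theta$ of the edges, and the formula is satisfiable. ∎

### A.2 Proof of Lemma 3.2

Put $T=3\sqrt q$. We define measures $\lambda_0,\dots,\lambda_R$ on records.

- For $\lambda_0$, run $\Pr_0$. If $|t|\le T$, give the record weight $1+6\delta$. If $|t|>T$, set to $-h$ every gate whose sign in $\sigma$ is opposite to that of $t$, and give the resulting record weight 1.
- For $j\ge1$, let $\lambda_j$ be the law of the record under $\Pr_j$, restricted without renormalization to
$$E_j=\{\varphi=j\}\cup\{\|\xi\|_\infty>\max(|t|,T)-1\}.$$

**Domination.** We claim that $\mu_j\le\lambda_0+\lambda_j$. It suffices to bound the contribution of $E_j^c$ by $\lambda_0$. On this event the flag is 0.

Suppose $|t|\le T$. Passing from $\mathbf C$ to $\mathbf C'$ changes the eigenvalue along $\mathbf 1$ from 1 to $1-\delta$ and the eigenvalue along $\sigma$ from $q+1$ to $q+1+\delta$. The others are unchanged. On $E_j^c$ we have $|\langle\xi_j,\sigma\rangle|\le qT$, so the density ratio of $\Pr_j$ to $\Pr_0$ is at most
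$$(1-\delta)^{-1/2}\exp\Big(\frac{\delta\langle\xi_j,\sigma\rangle^2}{2q^3}\Big)\le(1-\delta)^{-1/2}e^{9\delta/2}\le1+6\delta.$$

Suppose $|t|>T$. On $E_j^c$, all gates of sign opposite to $t$ are at most $-1$. The record therefore equals the modified record used in $\lambda_0$. This modified record depends only on $t$ and the entries of $\xi$ at positions where $\sigma$ has the sign of $t$. By (1), those entries have the same joint law under $\Pr_j$ and $\Pr_0$. The claim follows.

**Total mass.** The density of $t$ is at most $1/m$. So $\lambda_0$ has mass between 1 and $1+12\delta T/m=1+36q^{-1/4}/m$.

Every entry of $\xi$ has variance 2. For large $q$, the second event in $E_j$ therefore has probability at most
$$\frac{2Rq}m\int_{\mathbb R}e^{-(\max(|t|,T)-1)^2/4}\,dt\le\frac{Rq\,e^{-2q}}m.$$
The sum over $j$ is at most $q^34^qe^{-2q}/m$.

For the event $\varphi=j$, write $\alpha_j=\tau\sigma+e'$. Here $e'\sim\mathcal N(0,\mathbf I-\frac\delta q\mathbf{11}^{\mathsf T})$, and $\tau$ is an independent Gaussian with density at most $1/m$. For an independent standard Gaussian $Z$, the vector $e''=e'+2hZ\mathbf 1$ is standard Gaussian. If $\varphi=j$ and $Z\ge1$, every entry of $\tau\sigma+e''$ exceeds $h$. Writing $\Phi$ for the standard normal distribution function, we get
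$$\Phi(-1)\Pr\nolimits_j(\varphi=j)\le\frac1m\int\big[\Phi(\tau-h)\Phi(-\tau-h)\big]^{q/2}d\tau\le\frac{\Phi(-h)^{q-2}}m\int\Phi(\tau)\Phi(-\tau)\,d\tau.$$
The second step uses log-concavity of $\Phi$, and the last integral is a finite constant. We have $\Phi(-h)\le\frac12e^{-h/2}$ and $hq=q^{1/8}/2$. Hence
$$\sum_{j=1}^R\Pr\nolimits_j(\varphi=j)=O\big(q\,e^{-q^{1/8}/4}\big)/m.$$

Altogether, $\lambda=\sum_{j=0}^R\lambda_j$ has mass in $[1,1+\eta_q/m]$ with $\eta_q=O(q^{-1/4})$. Its normalization $\mu$ satisfies part 1.

**Sampling.** Pick $j\in\{0,\dots,R\}$ uniformly, generate the record used in $\lambda_j$, and accept it with probability half its weight. For $j\ge1$ the weight is the indicator of $E_j$. Each trial accepts with probability at least $1/(2R+2)$.

**Part 2.** For large $q$ we have $\mu\ge\lambda_0/2$. It therefore suffices to work under $\Pr_0$ on the event $|t|\le1$, which has probability $\Omega(1/m)$. Given $t$, the vectors $\alpha_j=(t+A_j)\sigma+e_j$ are independent, where $A_j$ and $e_j$ are standard Gaussian. All entries of $\alpha_j$ are open if $|t+A_j|\le1/q$ and every entry of $e_j$ is at least $2/q$. This has probability at least
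$$\Omega(1/q)\,(1/2-1/q)^q=\Omega(1/R).$$
So it happens for some $j\in J$ with probability $\Omega(1)$. All constants here are absolute. ∎

### A.3 Proof of Proposition 4.1

In both algorithms, given the gates and flags, each content entry is a centered Gaussian with standard deviation at most $3N^5$. Thus, with probability $1-e^{-\Omega(N)}$,
$$|y_r|\le N^7\ \text{ and }\ |e_r|\le N\quad\text{in every box.}\tag{5}$$
Under (5), closed boxes output zeros and open boxes output only positive values. At a TV cost of $e^{-\Omega(N)}$, we may therefore let Algorithm 1 also replace closed boxes by zeros.

**One copy.** Call $(\zeta,a_0,\dots,a_N)$ together with the $m$ records the *state*. By Lemma 3.2, its law in Algorithm 1 is at most $(1+\eta_q/m)^m\le e^{\eta_q}$ times its law in Algorithm 2. Except with probability $e^{-\Omega(N)}$, a state from Algorithm 1 has $|\zeta|\le N$ and a closed gate among $a_1,\dots,a_N$. Fix such a state, and run both algorithms from it.

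We use the following property of (3). Adding $\Delta$ to $y$ and $\Delta/N^4$ to one mask $g_i$ adds $\Delta$ to share $i$ and leaves the other shares unchanged.

Give both algorithms the same noise and masks, but in Algorithm 1 add $\zeta s^*/N^4$ to the mask of $v_{i^*}$. The vectors $v_i$ then agree except in the closed box $i^*$. Relative to the shares of 0, Algorithm 1 adds $\zeta f(s^*)$ to entry $i^*$ of $c_f$. This matches Algorithm 2 unless $f=f_{w,j(w)}$ and $\varphi_w=0$. In that case one of the $q$ boxes of $f$ is closed, by the definition of the flag. Shifting one entry of that box's mask by $\zeta/N^4$ confines the discrepancy to that box.

The two outputs are now identical. The total shift of the masks depends only on the state, and its norm $D$ satisfies
$$D\le|\zeta|\sqrt{\|s^*\|^2+m}\,/N^4\le N^{-2}.$$
As in the Gaussian mechanism (Dwork & Roth, 2014), the log-likelihood ratio of the shifted masks to standard ones has law $\mathcal N(D^2/2,D^2)$ under the shifted distribution. It exceeds $1/N$ with probability $e^{-\Omega(N^2)}$. Integrating over states, the one-copy laws satisfy
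$$P_1(S)\le e^{\eta_q+1/N}Q_1(S)+e^{-\Omega(N)}\quad\text{for every event }S.$$

**All copies.** The measure $\min(P_1,e^{\eta_q+1/N}Q_1)$ thus has mass $1-e^{-\Omega(N)}$. Its $K$-fold product $P'$ has mass $1-\nu$ with $\nu=e^{-\Omega(N)}$, and satisfies $P'\le P$ and $pP'\le Q$. Let $\mathcal G$ be the normalization of $Q-pP'$. Then
$$Q-pP-(1-p)\mathcal G=p\nu\,\mathcal G-p(P-P'),$$
so the TV distance is at most $\nu$.

**Conditioning.** There are $O(KqN^2)\le N^3$ neurons, each with pre-activation variance at most $N^{55}$. So the largest eigenvalue is at most $N^{58}$.

The gates have covariance at least $\mathbf I/2$, and the gates, contents and noise are independent. Let a test vector $u$ have parts $(u_0,u')$ on a box, where $u_0$ corresponds to the first neuron. The variance in direction $u$ is at least
$$\sum_{\text{boxes}}\Big((u_0+\langle u',\mathbf 1\rangle)^2+\|u'\|^2\Big).$$
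Contents have length at most $N^2$, so $u_0^2\le2(u_0+\langle u',\mathbf 1\rangle)^2+2N^2\|u'\|^2$. The variance is therefore at least $\|u\|^2/N^3$. ∎

### A.4 Proof of Proposition 4.2

Fix one copy. Let $C_f(Y)\in\mathbb R^N$ be the decoded value of $c_f$. For soft $f$, this is the sum of its $q$ decoded shares. The *checks of $f$* are the linear functions
$$C_{f,i}-f(V_i)\quad(i\in[N]),\qquad\text{and, if }f\ne f_0,\quad\sum_iC_{f,i}.$$
Also put $Z=\sum_iC_{f_0,i}$ and $\beta=N^{-10}$.

**Checks under $Q$.** Suppose that (5) holds and $a_{i^*}$ is closed, which has probability $1-e^{-\Omega(N)}$. Consider a check of $f_0$, of a hard form, or of a soft form in a group with flag 0. If all boxes that it reads are open, their outputs are positive and the contents cancel. What remains is a signed sum of at most $N^2$ noise terms divided by $M$, so the check has absolute value at most $\beta$. Likewise $|Z-\zeta|\le\beta$ if $a_0$ is open.

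**Checks under $H$.** Call a check $X$ *good* if $\Pr(|X(Y)|\le\beta)\ge N^{-4}$, and *bad* otherwise. If $X$ is good, the Gaussian density bound shows that $X(Y)$ has standard deviation at most $\beta N^4$. The Gaussian tail bound then shows that its mean has absolute value at most $\beta+\beta N^5$. Hence, with probability $1-e^{-\Omega(N^2)}$, all good checks satisfy $|X(Y)|\le\beta N^6=N^{-4}$.

On this event, the identity
$$f(s(Y))=\sum_iC_{f,i}-\sum_i\big(C_{f,i}-f(V_i)\big)$$
gives $|f(s(Y))|\le2N^{-3}$ for each $f\ne f_0$ with no bad check. It also gives $|s_0(Y)-Z(Y)|\le N^{-3}$ if $f_0$ has no bad check. Since $Y$ is successful with probability less than $1/(2N)$, one of the following must hold:

- (a) $\Pr(|Z(Y)|\ge1/N)<1/N$.
- (b) Some hard form, or $f_0$, has a bad check.
- (c) More than three quarters of the soft forms have a bad check.

**A separating event.** In case (a), let $F_1$ be the event that the box with gate $a_0$ has only positive outputs and $|Z|\ge1/N$. Otherwise, let $F_1$ be the event that some bad check reads only positive outputs and has absolute value at most $\beta$. Positive outputs equal their pre-activations, and there are at most $N(N+1)$ checks. So $H(F_1)\le1/N$ in every case.

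Under $Q$, each $a_i$ is open independently with probability at least $1/3$. This gives $Q(F_1)\ge1/3-o(1)$ in case (a) and $Q(F_1)\ge1/9-o(1)$ in case (b).

In case (c), at least $m/2$ groups each contain at least $R/2$ forms with a bad check. By Lemma 3.2, with probability at least $1-e^{-c/2}$, some group has flag 0 and contains such a form with all its gates open. Select this form and one of its bad checks as a function of the records. The check reads at most one further box, whose gate $a_i$ is independent of the records. Thus $Q(F_1)\ge(1-e^{-c/2})/3-o(1)$.

In all cases $Q(F_1)\ge c_1$ for an absolute constant $c_1>0$. Construct such an event for each of the $K$ copies, and let $F$ be their union. A union bound gives $H(F)\le K/N$. Independence of the copies under $Q$ gives $Q(F^c)\le(1-c_1)^K$. ∎

### A.5 Proof of Theorem 4.3

Choose $K$ with $(1-c_1)^K\le p\epsilon/2$, and then $q$ with $K\eta_q\le\frac12\log(1/p)$. Given a formula, apply Lemma 3.1 with $R=q2^q$, and take $N$ large and polynomial in the length of the formula.

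Append independent coordinates $\mathrm{ReLU}(\mathcal N(0,1))$ to $P$ and $Q$ until the dimension is $d=\max(N^3,\lceil N^{62/\gamma}\rceil)$. Then multiply all coordinates by $N^2$. If the formula is satisfiable, Proposition 4.1 shows that the resulting clean law is $\mathcal D(\mathbf W,\mathbf 0)$ with $\mathbf W\in\mathcal W_{d,\gamma}$, where $\mathbf W$ is the square root of the covariance.

Run the learner for its allotted time on these padded and scaled samples from $Q$. Undo the scaling in its answer and discard the appended coordinates, which cannot increase its TV error. Let $Y$ be the pre-activation vector of the resulting NN, and $H$ its output law. Draw $10N$ samples of $Y$. Accept if, for some sample and some copy, $s_0(Y)\neq0$ and $s(Y)/s_0(Y)$ is a near-solution.

By Lemma 3.1, an unsatisfiable formula is never accepted.

Now suppose the formula is satisfiable and the learner uses $e^{o(N)}$ samples. By Proposition 4.1, its input is within TV distance $o(1)$ of a valid contaminated sample. So $\mathrm{TV}(H,P)\le1-\epsilon$ with probability at least $2/3-o(1)$. In that case, every event $F$ satisfies
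$$H(F)+Q(F^c)\ge p\big(H(F)+P(F^c)\big)-o(1)\ge p\epsilon-o(1).$$
This exceeds the bound in Proposition 4.2, so $Y$ is successful with probability at least $1/(2N)$. We therefore accept with probability at least $(2/3-o(1))(1-e^{-5})>1/2$.

Finite precision does not affect the argument. Algorithm 2 uses linear operations on Gaussians and comparisons of variables with bounded densities. Using polynomially many more bits than the learner reads, and at most $N$ rejection trials per record, it reproduces each rounded sample up to TV error $e^{-\Omega(N)}$. The definition of success leaves room for rounding $Y$, and the final test is performed exactly on a rational vector.

The total time is polynomial in $d$ and the running time of the learner. A polynomial-time learner thus puts 3-SAT in RP, which proves part 1.

For part 2, let the formula have $n_0$ variables and no repeated clauses. Then $N\ge n_0$ and $d\le n_0^{O(1)}$. For small enough $c'$, a learner running in time $\exp(d^{c'})$ uses $e^{o(N)}$ samples and decides 3-SAT in randomized time $\exp(O(\sqrt{n_0}))$. This contradicts randomized ETH. ∎
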